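# The Quasi-Newton Method for Set Optimization Can Fail to Converge on Three Strongly Convex Quadratic Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article, we ask whether the iterates of the quasi-Newton method of Ghosh, Anshika, Yao and Zhao converge when the set-valued objective is given by finitely many strongly convex maps. We prove convergence if there are at most two variables, at most two maps, or only quadratics with proportional Hessians. This requires bounds on the BFGS matrices, which are automatic for quadratic data. We then show that each of the three restrictions is sharp. There are three quadratic maps on $\mathbb R^4$, with all Hessians arbitrarily close to the identity, for which the iterates accumulate on a whole circle of nonstationary points. This happens for an open set of initial points and initial matrices, and also for the steepest descent and Newton methods. In fact, it happens for every sequence that satisfies the usual sufficient decrease and relative error conditions for the selected vector problems and avoids one hyperplane. For smooth data, a circle occurs already in $\mathbb R^3$. Up to homeomorphism, every nonempty compact connected subset of a Euclidean space is the set of accumulation points of some run.

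## 1. Introduction

Set optimization deals with problems of the form
$$\text{minimize } F(x)\quad\text{over } x\in\mathbb R^n, \tag{A}$$
where each value $F(x)$ is a subset of $\mathbb R^m$ and values are compared by a set relation. Suppose that $F(x)$ consists of the values of finitely many smooth maps. Bouza, Quintana and Tammer [5] obtained a descent method for this case. It selects the maps whose values are currently minimal and takes one steepest descent step for the vector problem that they form. Newton [9], quasi-Newton [10] and conjugate gradient [14] versions followed.

The quasi-Newton method of Ghosh, Anshika, Yao and Zhao [10] is the subject of this article. Theorems 5.3 and 5.6 of [10] start from an accumulation point that is assumed to be regular, and Theorem 4.4 there assumes that the iterates converge. Strongly convex quadratics are the basic test for a quasi-Newton method, and the facility location problem in [10, Example 6.7] is of this kind. We therefore ask:

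> Do the iterates converge when the data are strongly convex quadratics? More generally, what can their set of accumulation points be when the data are strongly convex?

The earlier work that bears on this question falls into three groups.

The first group suggests a positive answer. For a single strongly convex vector-valued objective, the whole sequence converges for steepest descent [11], Newton's method [8], and BFGS with Wolfe steps [12]. For an analytic or semialgebraic scalar objective, every bounded sequence that satisfies a sufficient decrease condition and a relative error condition converges [1, 2].

The second group consists of counterexamples. Dai's example for BFGS [6] has a nonconvex objective. The smooth convex examples of Bolte and Pauwels [4] are built by interpolating infinitely many level sets. Bauschke and Noll [3] construct two nonconvex sets whose alternating projections accumulate on a circle. The zigzag in [3], and the classical jamming caused by a changing active set [15], are the closest precedents for the mechanism used here.

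The third group concerns (A) itself. Besides the conditional results in [5, 9, 10], a recent remark [13, Remark 5.1] asserts that the steepest descent iterates converge to a stationary point without regularity. We know of no earlier example for (A) in which these methods fail to converge on strongly convex data.

We show that the answer to the first question is negative (Theorem 6.1). The example covers steepest descent, so the assertion in [13] does not hold as stated. It also shows that the convergence principle of [2] does not extend to this family of methods, even for quadratic data. For the second question, compactness and connectedness are the only topological restrictions (Theorem 6.2). We also find the smallest number of variables, of maps and of objectives that each permit nonconvergence.

Section 2 fixes the notation. Section 3 recalls the method and isolates the descent properties that we use. Section 4 proves the convergence results. Section 5 constructs problems on which every descent sequence follows a prescribed vector field. Section 6 derives the nonconvergent examples, and Section 7 concludes.

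## 2. Preliminaries and Definitions

We use the following notation.

- $[p]=\{1,\dots,p\}$, and $\|\cdot\|$ is the Euclidean or spectral norm.
- $JX$ is the Jacobian of a map $X$.
- The ordering cone is $K=\mathbb R^m_+$, and $e=(1,\dots,1)^\top$. We write $z\preceq z'$ if $z'-z\in K$.
- For symmetric matrices, $B\le G$ means that $G-B$ is positive semidefinite.
- For positive definite matrices, $d_T(B,G)=\min\{\log c: c\ge1,\ c^{-1}G\le B\le cG\}$ is the Thompson metric. If $B,G\ge\frac12I$, then $d_T(B,G)\le2\|B-G\|$.

The problem under study is
$$\preceq^l\text{-}\min_{x\in\mathbb R^n}F(x),\qquad F(x)=\{f^1(x),\dots,f^p(x)\}, \tag{SOP}$$
where $S\preceq^l S'$ means $S'\subseteq S+K$. The scalar entries $f^{i,1},\dots,f^{i,m}$ of the maps $f^i$ are called *components*.

**Assumption 2.1.** Every component $f$ is twice continuously differentiable, and $\mu I\le\nabla^2f\le LI$ on $\mathbb R^n$ for some $0<\mu\le L$.

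**Definition 2.2** (Partition set [5]). An element of $F(x)$ is *minimal* if no other element precedes it in the order $\preceq$. It is *weakly minimal* if no element is strictly smaller in every entry. If $r_1,\dots,r_{w(x)}$ are the minimal elements, the *partition set* $P_x$ consists of the tuples $a$ with $f^{a_j}(x)=r_j$ for all $j$.

Every element of the finite set $F(x)$ is preceded by a minimal one. For any tuple $a$ of indices, let $\mathcal C(a)$ be the family of components of the maps $f^{a_j}$, and put
$$\theta(x,a)=\operatorname{dist}\big(0,\operatorname{conv}\{\nabla f(x):f\in\mathcal C(a)\}\big).$$

**Definition 2.3** (Stationary and regular points [5, 10]). A point $x$ is *stationary* if $\theta(x,a)=0$ for every $a\in P_x$. It is *regular* if every weakly minimal element of $F(x)$ is minimal and $w$ is constant near $x$.

In [5], stationarity is required for only one $a\in P_x$. At the accumulation points of our examples $P_x$ is a singleton, so the two notions agree there.

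## 3. Quasi-Newton Method for (SOP) and Descent Sequences

In this section, we recall the method and show that it satisfies two standard descent conditions. For our $K$ and $e$, the Gerstewitz function used in [10] is the largest entry of a vector. With one matrix per component and tolerance zero, the method reads as follows.

**Algorithm 1** (Quasi-Newton method [10]).

*Step 1.* Choose $x_0\in\mathbb R^n$, $\beta,\nu\in(0,1)$, and a positive definite matrix $B_0^f$ for each component $f$. Set $k=0$.

*Step 2.* Find a minimizer $(a^k,u_k)$ over $P_{x_k}\times\mathbb R^n$ of
$$\max_{f\in\mathcal C(a)}\Big\{\nabla f(x_k)^\top u+\tfrac12u^\top B_k^fu\Big\}.$$
Stop if $u_k=0$.

*Step 3.* Let $\alpha_k$ be the largest $\alpha\in\{1,\nu,\nu^2,\dots\}$ such that
$$f(x_k+\alpha u_k)\le f(x_k)+\beta\alpha\nabla f(x_k)^\top u_k\quad\text{for all }f\in\mathcal C(a^k).$$

*Step 4.* Put $s_k=\alpha_ku_k$ and $x_{k+1}=x_k+s_k$. For every component $f$, with $\Delta=\nabla f(x_{k+1})-\nabla f(x_k)$, set
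$$B_{k+1}^f=B_k^f-\frac{B_k^fs_ks_k^\top B_k^f}{s_k^\top B_k^fs_k}+\frac{\Delta\Delta^\top}{s_k^\top\Delta}.$$
Increase $k$ by one and return to Step 2.

Taking $B_k^f=I$ for all $k$ gives the steepest descent method of [5]. By *Newton's method* we mean the choice $B_k^f=\nabla^2f(x_k)$.

The next definition applies the conditions of [2] to the vector problem selected at each iteration.

**Definition 3.1** (Descent sequence). Let $\eta>0$. A vector $s\ne0$ is an *$\eta$-step* at $x$, with tuple $a\in P_x$, if
$$f(x+s)\le f(x)-\eta\|s\|^2\quad\text{for all }f\in\mathcal C(a), \tag{D1}$$
$$\|s\|\ge\eta\,\theta(x,a). \tag{D2}$$
An infinite sequence $\{x_k\}$ is an *$\eta$-descent sequence* if each $s_k=x_{k+1}-x_k$ is an $\eta$-step at $x_k$, with some tuple $a^k$.

**Lemma 3.2.** *Suppose that $b_1I\le B_k^f\le b_2I$ for all $f$, where $b_1>0$, and that $u_k\ne0$. Then the test in Step 3 holds whenever $0<\alpha\le2(1-\beta)b_1/L$. Moreover, $s_k$ is an $\eta$-step for some $\eta$ depending only on $b_1,b_2,L,\beta,\nu$.*

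*Proof.* The optimality conditions in Step 2 give convex weights on the active components. The corresponding averages $\bar g$ of the gradients and $\bar B$ of the matrices satisfy $\bar g+\bar Bu_k=0$, and the optimal value is $-\frac12u_k^\top\bar Bu_k$. Hence
$$\theta(x_k,a^k)\le b_2\|u_k\|,\qquad \nabla f(x_k)^\top u_k\le-b_1\|u_k\|^2\quad(f\in\mathcal C(a^k)).$$
The first assertion now follows from $\nabla^2f\le LI$. Consequently, $\alpha_k\ge\hat\alpha:=\min\{1,2\nu(1-\beta)b_1/L\}$, and we may take $\eta=\min\{\beta b_1,\hat\alpha/b_2\}$. ∎

The following property of the BFGS update goes back to Fletcher [7].

**Lemma 3.3.** *Let $B$ and $G$ be positive definite, and let $B^+$ be the BFGS update of $B$ with step $s\neq0$ and $\Delta=Gs$. Then $d_T(B^+,G)\le d_T(B,G)$.*

*Proof.* For every vector $v$,
$$v^\top B^+v=\min_{\tau\in\mathbb R}(v-\tau s)^\top B(v-\tau s)+\frac{(v^\top Gs)^2}{s^\top Gs}.$$
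For $B=G$, the right side equals $v^\top Gv$. Thus $c^{-1}G\le B\le cG$ with $c\ge1$ implies the same bounds for $B^+$. ∎

**Remark 1.** If all components are quadratic, Lemma 3.3 applies with $G=\nabla^2f$ at every iteration. Every infinite run of Algorithm 1 is then an $\eta$-descent sequence for some $\eta$, whatever the initial matrices. For general data, the same holds under the matrix bounds assumed in [10, Theorem 5.6].

Below, $\Omega$ denotes the set of accumulation points of $\{x_k\}$, and $\varsigma(x)=\min_if^{i,1}(x)$.

**Lemma 3.4.** *For an $\eta$-descent sequence, $\varsigma(x_k)$ decreases to a finite limit $\varsigma_\infty$, and $\theta(x_k,a^k)\to0$. The set $\Omega$ is nonempty, compact and connected, and*
$$F(x')\subseteq F(\bar x)+K\quad\text{for all }x',\bar x\in\Omega. \tag{1}$$

*Proof.* Each element of $F(x_k)$ is preceded by some $f^{a^k_j}(x_k)$. Therefore (D1) gives
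$$F(x_k)\subseteq F(x_{k+1})+\eta\|s_k\|^2e+K.$$
In particular, $\varsigma(x_{k+1})\le\varsigma(x_k)-\eta\|s_k\|^2$. Since $\varsigma$ is continuous and coercive, the sequence is bounded and $s_k\to0$. These two facts imply that $\Omega$ is nonempty, compact and connected. Condition (D2) gives $\theta(x_k,a^k)\to0$.

Finally, $F(x_k)\subseteq F(x_l)+K$ for $l\ge k$. Passing to subsequential limits, first in $l$ and then in $k$, gives (1). ∎

## 4. Convergence Analysis

We now give four conditions that force convergence. For a regular accumulation point, convergence is also asserted in [10, Theorem 5.6], under further hypotheses on the matrices.

**Theorem 4.1.** *Under Assumption 2.1, an $\eta$-descent sequence converges in each of the following cases:*

1. *$n\le2$;*
2. *$p\le2$;*
3. *all components are quadratic, and their Hessians are positive multiples of one matrix $H$;*
4. *for some $\bar x\in\Omega$, every weakly minimal element of $F(\bar x)$ is minimal. This always holds when $m=1$.*

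*Proof.* Call a tuple $a$ *recurrent at* $\bar x\in\Omega$ if $a^k=a$ along a subsequence on which $x_k\to\bar x$. There are finitely many tuples. Hence there is an open ball about $\bar x$ in which all sufficiently late iterates use tuples recurrent at $\bar x$.

If $a$ is recurrent at $\bar x$, then $\theta(\bar x,a)=0$ by Lemma 3.4. Thus $\bar x$ is the unique minimizer of some convex combination $\psi_{\bar x,a}$ of $\mathcal C(a)$.

We also use a *capture principle*. Suppose that a strongly convex function $V$ is minimized at $\bar x\in\Omega$, and that $V(x_{k+1})\le V(x_k)$ for all late iterates $x_k$ near $\bar x$. Then the sequence enters, and never leaves, each small sublevel set of $V$. Hence $x_k\to\bar x$.

*Case 1.* If $n=1$, the set $\{\varsigma=\varsigma_\infty\}$ is finite and contains the connected set $\Omega$, so $\Omega$ is a point.

Let $n=2$, suppose that the sequence does not converge, and fix $\bar x\in\Omega$. There are no $c,\rho>0$ such that
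$$\varsigma(x_k)-\varsigma(x_{k+1})\ge c\|s_k\|$$
for all large $k$ with $\|x_k-\bar x\|<\rho$. Otherwise, starting from a large $k$ with $\|x_k-\bar x\|+(\varsigma(x_k)-\varsigma_\infty)/c<\rho$, the sequence would remain in that ball and have finite length.

We may therefore choose a subsequence on which
$$x_k\to\bar x,\qquad\frac{s_k}{\|s_k\|}\to\bar u,\qquad\frac{\varsigma(x_k)-\varsigma(x_{k+1})}{\|s_k\|}\to0.$$
We may also assume that $a^k=a$ and $\varsigma(x_k)=f^{i,1}(x_k)$ for a fixed index $i$ of $a$. Since
$$0\le f^{i,1}(x_k)-f^{i,1}(x_{k+1})\le\varsigma(x_k)-\varsigma(x_{k+1}),$$
we obtain $\nabla f^{i,1}(\bar x)^\top\bar u=0$. By (D1), $\nabla f(\bar x)^\top\bar u\le0$ for all $f\in\mathcal C(a)$. Equality must hold on the family $Q$ of components that have positive weight in $\psi_{\bar x,a}$.

Thus $\Omega$ is covered by finitely many sets $E(i,Q)$, where $x\in E(i,Q)$ means that:

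- $f^{i,1}(x)=\varsigma_\infty$;
- $0\in\operatorname{conv}\{\nabla f(x):f\in Q\}$;
- some unit vector is orthogonal to $\nabla f^{i,1}(x)$ and to every $\nabla f(x)$ with $f\in Q$.

Each of these sets is discrete. Indeed, suppose that $x\in E(i,Q)$ is not isolated. Then $x$ is not the minimizer of $f^{i,1}$, so near $x$ the level set of $f^{i,1}$ is a regular $C^2$ curve $\pi$ with $\pi(0)=x$. For $f\in Q$, the derivative $(f\circ\pi)'$ vanishes at $0$ and at a sequence of nonzero parameters tending to $0$. Hence $(f\circ\pi)''(0)=0$. On the other hand, a convex combination $\psi$ of $Q$ with $\nabla\psi(x)=0$ satisfies
$$(\psi\circ\pi)''(0)=\pi'(0)^\top\nabla^2\psi(x)\pi'(0)>0,$$
which is impossible. So $\Omega$ is countable and connected, and is therefore a point. This contradicts nonconvergence.

*Case 2.* If a one-element tuple $(i)$ is recurrent at $\bar x$, then $F(\bar x)\subseteq f^i(\bar x)+K$. If it is also recurrent at $x'$, then (1), applied in both directions, gives $f^i(x')=f^i(\bar x)$. Hence $x'$ minimizes $\psi_{\bar x,(i)}$, and $x'=\bar x$. Thus at most two points of $\Omega$ have a recurrent one-element tuple.

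If $\Omega$ were not a point, it would contain another point $\bar x$. All tuples recurrent there contain both indices. The capture principle with $V=\psi_{\bar x,a}$ then gives convergence, a contradiction.

*Case 3.* Each component is a positive multiple of $\|x-v_f\|_H^2$ plus a constant, where $\|u\|_H^2=u^\top Hu$. If $a$ is recurrent at $\bar x$, then $\bar x\in\operatorname{conv}\{v_f:f\in\mathcal C(a)\}$.

The expression $\|x_{k+1}-v\|_H^2-\|x_k-v\|_H^2$ is affine in $v$. By (D1), it is negative at every $v_f$ with $f\in\mathcal C(a^k)$. It is therefore negative at $v=\bar x$ for all late iterates near $\bar x$. The capture principle applies with $V=\|\cdot-\bar x\|_H^2$.

*Case 4.* Let $x'\in\Omega$ be close to $\bar x$, and let $a$ be recurrent at $x'$. Then $a$ is recurrent at $\bar x$. For each index $i$ of $a$, the value $f^i(\bar x)$ is a limit of minimal elements. It is thus weakly minimal, and hence minimal.

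By (1), $f^j(\bar x)\preceq f^i(x')$ for some $j$. If $x'$ is close enough to $\bar x$, closedness of $K$ forces $f^j(\bar x)\preceq f^i(\bar x)$, so these two values are equal. Therefore $f^i(\bar x)\preceq f^i(x')$ for all indices $i$ of $a$. Since $x'$ is the unique minimizer of $\psi_{x',a}$, we get $x'=\bar x$. Thus $\bar x$ is isolated in the connected set $\Omega$. ∎

By Remark 1 and case 3, Algorithm 1 stops or converges on the facility location problem of [10], for all initial points and matrices.

## 5. Set-Valued Mappings That Force a Zigzag

This section has two parts.

1. We construct three maps for which every $\eta$-step in a thin wedge is an approximate Euler step for a prescribed vector field.
2. We show that Algorithm 1 crosses the central hyperplane of the wedge at every iteration and never lands on it.

### 5.1. Construction and Behaviour of Descent Steps

Fix $\eta\in(0,\frac12]$ and $d\ge1$, and put
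$$A=3/\eta,\qquad C_0=4(A+1).$$
Fix a simplex in $\mathbb R^d$ that contains the ball $\|y\|\le3$, and let $v_1,\dots,v_{d+1}$ be its vertices. Write $x=(t,y)\in\mathbb R\times\mathbb R^d$.

The data of the construction are a point $v_0\in\mathbb R^d$, a smooth vector field $X$, and smooth real functions $g,\ell$ on $\mathbb R^d$. For $\sigma=\pm1$ and $v\in\mathbb R^d$, define
$$\phi(x)=\tfrac12t^2+\tfrac12\|y-v_0\|^2,$$
$$q_v^\sigma(x)=\tfrac12t^2+\tfrac12\|y-v\|^2+\sigma t\big[(v-y)^\top X(y)-g(y)\big].$$
Choose $N$ so that $q_{v_j}^\sigma+N>\phi$ on $\{|t|\le1,\ \|y\|\le2\}$ for all $j\in[d+1]$ and both signs. The three maps, with values in $\mathbb R^{d+2}$, are
$$f^0=(\phi,\dots,\phi),\qquad f^\sigma=\big(\phi+\sigma t\ell,\ q_{v_1}^\sigma+N,\ \dots,\ q_{v_{d+1}}^\sigma+N\big). \tag{2}$$

The first entry of $f^\sigma$ makes it minimal when $\sigma t\ell<0$. Its other entries pull $t$ towards $\sigma g(y)$, and they can decrease together only if $y$ moves along $X$ at the same time.

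**Assumption 5.1.** There are $\delta>0$ and $Y\subseteq\{\|y\|\le2\}$ such that:

- **(a)** $\|X\|$, $\|JX\|$, $|g|$, $\|\nabla g\|$ and $\|\nabla\ell\|$ are at most $\delta$ on the ball $\|y\|\le3$;
- **(b)** $0<\ell\le g$ and $(y-v_0)^\top X\le-2g$ on $Y$;
- **(c)** $F=\{f^0,f^{+1},f^{-1}\}$ is given by (2) for $|t|\le1$, and every component satisfies $\|\nabla^2f-I\|\le\delta$ on $\mathbb R^{d+1}$.

**Remark 2.** At a point $(0,y)$ with $\|y\|\le2$, only $f^0$ has a minimal value. If $y\ne v_0$, then $\nabla\phi\ne0$ there, so the point is not stationary. It is not regular either, because the other values are weakly minimal.

**Lemma 5.2.** *There is $\delta_0>0$, depending only on $\eta$ and the simplex, with the following property. Let Assumption 5.1 hold with $\delta\le\delta_0$. Let $x=(t,y)$ satisfy $y\in Y$ and $0<|t|\le Ag(y)$, and put*
$$\sigma=-\operatorname{sign}t,\qquad R=g(y)+|t|,\qquad\hat u=(\sigma,X(y)).$$

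1. *The partition set consists of the single tuple $a=(0,\sigma)$, and $\nabla f(x)^\top\hat u\le-(1-\delta)R$ for all $f\in\mathcal C(a)$. In particular, $\theta(x,a)\ge R/2$.*
2. *Let $s=(\sigma h,\bar s)$ be any $\eta$-step at $x$, and write $x+s=(t^+,y^+)$. Then $\|s\|\le2h$, $|t^+|\le Ag(y^+)$, and*
$$\tfrac\eta4\,g(y)\le h\le C_0\,g(y),\qquad\|\bar s-hX(y)\|\le C_0\,g(y)\,h. \tag{3}$$

*Proof.* Functions are evaluated at $y$ unless indicated otherwise. Note that $|t|\le R\le(A+1)g\le(A+1)\delta$. We take $\delta_0$ small enough for each of the estimates below.

*Part 1.* The value $f^{-\sigma}(x)$ exceeds $f^0(x)$ in every entry. The value $f^\sigma(x)$ is smaller than $f^0(x)$ in the first entry and larger in the others. This identifies $P_x$.

For any vector $s=(\sigma h,\bar s)$, differentiation gives
$$\nabla q_v^\sigma(x)^\top s=-Rh+|t|(X+\nabla g)^\top\bar s+(v-y)^\top\big(hX-\bar s-|t|\,JX\,\bar s\big). \tag{4}$$
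For $s=\hat u$ and $v=v_j$, this is at most $-R+(2+\|v_j-y\|)\delta^2R\le-(1-\delta)R$.

For the remaining components, Assumption 5.1(b) gives
$$\nabla\phi(x)^\top\hat u=-|t|+(y-v_0)^\top X\le-R-g.$$
The derivative of $\sigma t\ell$ along $\hat u$ is $\ell-|t|\nabla\ell^\top X\le g+\delta^2R$. Adding the two bounds handles $\phi+\sigma t\ell$. Finally, $\theta(x,a)\ge(1-\delta)R/\|\hat u\|\ge R/2$.

*Part 2.* Strong convexity and (D1) give
$$\nabla q_v^\sigma(x)^\top s\le-\big(\tfrac{1-\delta}2+\eta\big)\|s\|^2$$
at each vertex $v=v_j$. The left side is affine in $v$, so the inequality holds whenever $\|v-y\|\le1$. Maximizing (4) over these $v$, we obtain
$$\big\|hX-\bar s-|t|\,JX\,\bar s\big\|+\big(\tfrac{1-\delta}2+\eta\big)\|s\|^2\le R\,(h+2\delta\|s\|). \tag{5}$$
Since $2/(1+2\eta)\le2-2\eta$, it follows for small $\delta$ that
$$\|s\|\le(2-\eta)R,\qquad\|\bar s-hX\|\le(1+3\delta)R\|s\|\le2R\|s\|. \tag{6}$$

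Hence $\|\bar s\|\le(\delta+2R)\|s\|\le\|s\|/2$, and so $|h|\ge\|s\|/2$. The right side of (5) is positive, which excludes $h\le-\|s\|/2$. Thus $h\ge\|s\|/2$. The upper bounds in (3) now follow from (6). The lower bound follows from (D2) and Part 1.

It remains to bound $t^+$. We have $\sigma t^+=h-|t|$ and $|g(y^+)-g|\le\delta\|\bar s\|\le\delta h$. If $h\le|t|$, then
$$|t^+|\le Ag-h\le Ag(y^+),$$
provided that $A\delta\le1$. If $h>|t|$, then (6) and $\eta A=3$ give
$$|t^+|\le(2-\eta)g+(1-\eta)|t|\le(A-1)g\le Ag(y^+),$$
provided that $AC_0\delta\le1$. ∎

### 5.2. Behaviour of Algorithm 1

From now on, the line search parameters satisfy
$$\beta<\tfrac12,\qquad\text{or}\qquad\beta=\tfrac12<\nu. \tag{7}$$
This includes the range of $\beta$ in [10, Theorem 5.6] and the values $\beta=0.5$, $\nu=0.6$ used in the experiments there.

Put $\alpha_*=1$ in the first case of (7) and $\alpha_*=\nu$ in the second. Since $\alpha_*>\frac12$, we can fix $\rho\in(1,2]$ with $\alpha_*-(1-\alpha_*)\rho>0$. We take $\eta$ no larger than the constant in Lemma 3.2 for $b_1=\frac12$ and $b_2=L=2$.

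**Lemma 5.3.** *There is $\varepsilon\in(0,\frac12]$, depending only on $\beta,\nu,\rho$, with the following property. Let Assumption 5.1 hold with $\delta\le\min\{\delta_0,\varepsilon\}$. Suppose that*
$$y_k\in Y,\qquad0<|t_k|\le\rho g(y_k),\qquad\|B_k^f-I\|\le\varepsilon\ \text{ for all }f.$$
*Then Algorithm 1 takes an $\eta$-step at $x_k=(t_k,y_k)$, and*
$$t_kt_{k+1}<0,\qquad|t_{k+1}|\le\rho g(y_{k+1}).$$

*Proof.* Use the notation of Lemma 5.2 at $x_k$, which applies because $\rho\le A$. By Part 1, the objective of Step 2 at $u=R\hat u$ is at most $(-\frac12+O(\varepsilon))R^2$.

For a lower bound, average the models of the components $q_{v_j}^\sigma+N$ with the barycentric coordinates of $y_k$. By (4) with $v=y_k$, the objective at any $u$ is at least
$$-R\,(\sigma,0)^\top u-2\delta R\|u\|+\tfrac{1-\varepsilon}2\|u\|^2.$$
Comparing these bounds shows first that $\|u_k\|=O(R)$, and then that
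$$\|u_k/R-(\sigma,0)\|^2=O(\varepsilon),$$
with absolute constants. For small $\varepsilon$, therefore, $u_k\ne0$, and Lemma 3.2 shows that $s_k$ is an $\eta$-step. That lemma, with $b_1=1-\varepsilon$ and $L=1+\varepsilon$, also gives $\alpha_k\ge\alpha_*$.

Since $R\le3g(y_k)$, we obtain
$$\sigma t_{k+1}=\alpha_kg(y_k)-(1-\alpha_k)|t_k|+O(\sqrt\varepsilon)\,g(y_k).$$
The first two terms together lie between $(\alpha_*-(1-\alpha_*)\rho)g(y_k)>0$ and $g(y_k)$. Moreover, $g(y_{k+1})=(1+O(\varepsilon))g(y_k)$. As $\rho>1$, both conclusions follow for small $\varepsilon$. ∎

## 6. Nonconvergent Examples

We now make two choices of the vector field. By a *standard run* we mean a run of steepest descent, of Newton's method, or of Algorithm 1. For Algorithm 1, the initial matrices may be $I$, or $\nabla^2f(x_0)$, or any symmetric matrices sufficiently close to these.

### 6.1. Quadratic Data

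**Theorem 6.1.** *Let $\eta,\delta>0$, and let $\beta,\nu$ satisfy (7). There are three quadratic maps $\mathbb R^4\to\mathbb R^5$, whose components are strongly convex with Hessians within $\delta$ of $I$, and a nonempty open set $U\subseteq\mathbb R^4$, such that the following hold.*

1. *Consider any $\eta$-descent sequence that starts in $U$ and has no iterate on the hyperplane $t=0$. Its set of accumulation points is a circle of radius at least $\frac12$. No point of this circle is stationary, and $\|s_k\|$ is of exact order $1/k$.*
2. *Every standard run that starts in $U$ is infinite, avoids this hyperplane, and has the same properties.*

*Proof.* Decrease $\eta$ and $\delta$ so that Lemmas 5.2 and 5.3 apply. This only strengthens the statement.

Take $d=3$ and write $y=(z,\zeta)\in\mathbb R\times\mathbb C$, with $\mathbb C$ identified with $\mathbb R^2$. Put $\kappa=1/(4C_0)\le1/112$. For a small $\gamma\in(0,1)$, let
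$$X(y)=\gamma(-z,\mathrm i\zeta),\qquad g(y)=\gamma z(\kappa+z),\qquad\ell(y)=\gamma\kappa z,$$
$$v_0=(-1,0),\qquad Y=\{0<z\le\kappa,\ |\zeta|\le\tfrac32\}.$$
Since $y^\top X(y)=-\gamma z^2$, the expression
$$(v-y)^\top X(y)-g(y)=v^\top X(y)-\gamma\kappa z$$
is linear in $y$. Thus (2) defines quadratic maps on all of $\mathbb R^4$, with Hessians $I+O(\gamma)$. Parts (a) and (c) of Assumption 5.1 hold for small $\gamma$. On $Y$ we have
$$(y-v_0)^\top X=-\gamma z(1+z),\qquad 0<\ell\le g\le2\kappa\gamma z,$$
which gives (b). These bounds also give $C_0g\le\gamma z/2$. Let
$$U=\{0<z<\kappa,\ \ \tfrac34<|\zeta|<\tfrac54,\ \ 0<|t|<g(y)\}.$$

*Part 1.* Suppose that $y_k\in Y$ and $0<|t_k|\le Ag(y_k)$. By (3),
$$\tfrac\eta4\gamma\kappa z_k\le h_k\le\tfrac12\gamma z_k,\qquad\tfrac12\gamma h_kz_k\le z_k-z_{k+1}\le\tfrac32\gamma h_kz_k. \tag{8}$$
In particular, $z_k/2\le z_{k+1}<z_k$. The last coordinates of (3) give
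$$|\zeta_{k+1}-\exp(\mathrm i\gamma h_k)\zeta_k|\le\tfrac12\gamma z_kh_k+\tfrac12\gamma^2h_k^2|\zeta_k|\le\gamma z_kh_k\le2(z_k-z_{k+1}). \tag{9}$$
Summing (9) shows that $|\zeta_k|$ changes by at most $2\kappa<\frac14$ in total. By induction and Lemma 5.2, the hypotheses on $y_k$ and $t_k$ hold for every $k$.

By (8), $1/z_{k+1}-1/z_k$ lies between two positive constants. Hence $z_k$, $h_k$ and $\|s_k\|$ all have exact order $1/k$, and $t_k\to0$. The angles
$$\tau_k=\gamma\sum_{j<k}h_j$$
therefore tend to infinity, while their increments tend to zero. Consequently, $\exp(\mathrm i\tau_k)$ accumulates at every point of the unit circle.

By (9), the sequence $\exp(-\mathrm i\tau_k)\zeta_k$ converges to some $\zeta_\infty$ with $|\zeta_\infty|\ge\frac12$. We conclude that
$$\Omega=\{(0,0,\zeta):|\zeta|=|\zeta_\infty|\}.$$
By Remark 2, none of these points is stationary.

*Part 2.* For steepest descent and Newton's method, $\|B_k^f-I\|\le\delta\le\varepsilon$. For Algorithm 1, suppose that $\|B_0^f-I\|\le2\delta$. Lemma 3.3 gives
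$$d_T(B_k^f,\nabla^2f)\le d_T(B_0^f,\nabla^2f)=O(\delta).$$
Thus $\|B_k^f-I\|\le\varepsilon$ for all $k$ if $\delta$ was chosen small enough.

In the induction of Part 1, Lemma 5.3 now shows that each step is an $\eta$-step and that $0<|t_{k+1}|\le\rho g(y_{k+1})$. The run is therefore infinite and avoids $t=0$, so Part 1 applies. ∎

**Remark 3.** Omitting $\zeta$ and taking $d=1$ gives a quadratic problem in the plane. The same proof shows that the iterates converge to the origin with error of exact order $1/k$. Thus the convergence in case 1 of Theorem 4.1 need not be linear, even with exact Hessians.

### 6.2. Prescribed Sets of Accumulation Points

Let $\mathbb T^r\subset\mathbb C^r$ be the product of $r$ unit circles. Products and exponentials in $\mathbb C^r$ are taken coordinatewise.

**Theorem 6.2.** *Let $C\subseteq\mathbb T^r$ be nonempty, compact and connected. Let $\eta,\delta>0$, and let $\beta,\nu$ satisfy (7). There are three $C^\infty$ maps on $\mathbb R^{2r+1}$, whose components are strongly convex with Hessians within $\delta$ of $I$, and a nonempty open set $U$, with the following property.*

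*For every standard run from $U$, and every $\eta$-descent sequence from $U$ that avoids $t=0$, the set $\Omega$ is the image of $C$ under an injective linear map. It contains no stationary point.*

*Proof.* Decrease $\eta$ and $\delta$ as before, and identify $\mathbb R^d=\mathbb R^{2r}$ with $\mathbb C^r$.

*Choice of the data.* The open $1/j$-neighbourhoods of $C$ in the intrinsic metric of $\mathbb T^r$ are connected. Join the points of successively finer finite nets of $C$ by smooth paths within these neighbourhoods, and lift the resulting curve. This gives a smooth map $\Gamma:(0,1)\to\mathbb R^r$ such that the cluster set of $\exp(\mathrm i\Gamma(z))$ as $z\downarrow0$ is $C$. Put
$$z=\log\|y\|,\qquad Y=\{0<z\le\tfrac12\},\qquad\Theta(y)=\exp(-z-\mathrm i\Gamma(z))\,y.$$
Choose a nonincreasing function $M(z)\ge1$ that bounds $\|\Gamma'\|$ and the first two derivatives of $\Theta$ on the shell $z/2\le\log\|y\|\le\frac12$.

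For a nonnegative function $\chi$ and a small $\kappa>0$, set
$$X(y)=-\chi(z)(1+\mathrm i\Gamma'(z))\,y,\qquad g=\ell=\chi(z)^2,\qquad v_0=0.$$
We take $\chi=\kappa\chi_0$, where $\chi_0$ is a locally finite sum of bump functions in $(0,\frac34)$ that is positive on $(0,\frac12]$. If the coefficients of the bumps decrease fast enough, then $X$ and $g$, extended by zero, are smooth and compactly supported. We can also arrange that on $Y$
$$\chi(z)\le\kappa\min\{z,1/M(z)\}, \tag{10}$$
and that the derivatives of $X$ and $g$ of orders $0,1,2$ are at most $\kappa/M(z)$.

In the terms of (2) that contain $X$, $g$ or $\ell$, replace the factor $t$ by a fixed smooth, compactly supported function equal to $t$ on $[-1,1]$. All Hessians are then $I+O(\kappa)$. Since $y^\top X=-\chi\|y\|^2$, Assumption 5.1 holds for small $\kappa$. Let
$$U=\big\{0<z<\tfrac12,\ \ 0<|t|<g(y),\ \ |y^{(j)}|>\|y\|/(2\sqrt r)\text{ for all }j\in[r]\big\},$$
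where $y^{(j)}$ are the complex coordinates of $y$. Implied constants below are independent of $k$ and $\kappa$.

*The accumulation points.* Direct differentiation gives $\nabla z^\top X=-\chi$ and $J\Theta\,X=0$. Consider an $\eta$-step to which Lemma 5.2 applies, and evaluate $\chi$ and $M$ at $z_k$. By (3) and (10),
$$h_k\le C_0\chi^2,\qquad\|\bar s_k-h_kX\|\le C_0\chi^2h_k,\qquad\|\bar s_k\|\le5h_k\chi M.$$
Taylor's formula then yields
$$\log\|y_k+\tau\bar s_k\|=z_k-\tau h_k\chi\,(1+O(\kappa))\qquad(0\le\tau\le1).$$
The whole segment thus lies in the shell $z_k/2\le\log\|y\|\le z_k$. Writing $\omega_k=z_k-z_{k+1}$, we obtain
$$\tfrac12h_k\chi\le\omega_k\le2h_k\chi,\qquad\|\bar s_k\|\le10M\omega_k, \tag{11}$$
$$\|\Theta(y_{k+1})-\Theta(y_k)\|\le MC_0\chi^2h_k+M\|\bar s_k\|^2=O(\kappa)\,\omega_k. \tag{12}$$

In particular, $y_{k+1}\in Y$. By induction, these estimates hold for all $k$ along an $\eta$-descent sequence that avoids $t=0$. Since $\omega_k\ge\frac\eta8\chi(z_k)^3$ and $\chi$ is positive on $(0,\frac12]$, we have $z_k\to0$. Hence $h_k\to0$ and $t_k\to0$.

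By (12), $\Theta(y_k)$ converges to a vector $\Theta_\infty$ within $O(\kappa)$ of $\Theta(y_0)$. For small $\kappa$, no coordinate of $\Theta_\infty$ is zero.

The oscillation of $\Gamma$ on $[z_{k+1},z_k]$ is at most $M\omega_k\le2\kappa h_k\to0$. Thus $\exp(\mathrm i\Gamma(z_k))$ has cluster set exactly $C$. Since $y_k=\exp(z_k+\mathrm i\Gamma(z_k))\Theta(y_k)$,
$$\Omega=\{(0,c\,\Theta_\infty):c\in C\}.$$
Remark 2 shows that these points are not stationary.

*The standard runs.* Steepest descent and Newton's method are covered by Lemma 5.3, as before. For Algorithm 1, we show by induction that $\|B_k^f-I\|\le\varepsilon$ if $\|B_0^f-I\|\le2\delta$. Assume this bound through iteration $k$. All steps up to $s_k$ then cross $t=0$ and satisfy (11).

For $|t|\le1$, each component $f$ is the sum of a quadratic with Hessian $I$ and a term $t\,b(y)$. On $Y$, we have $\|\nabla b\|=O(\kappa)$ and $\|\nabla^2b\|=O(\kappa)/M(z)$. Define
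$$H_k=I+\begin{pmatrix}0&\nabla b(y_k)^\top\\ \nabla b(y_k)&0\end{pmatrix},\qquad \xi_k=\|\bar s_k\|\max_{[y_k,y_{k+1}]}\|\nabla^2b\|.$$
By (11) and the monotonicity of $M$, we have $\xi_k=O(\kappa)\omega_k$. Also $\|H_{k+1}-H_k\|\le\xi_k$, and
$$\nabla f(x_{k+1})-\nabla f(x_k)-H_ks_k=\begin{pmatrix}b(y_{k+1})-b(y_k)-\nabla b(y_k)^\top\bar s_k\\ t_{k+1}\big(\nabla b(y_{k+1})-\nabla b(y_k)\big)\end{pmatrix}.$$
The step crosses $t=0$, so $|t_{k+1}|\le\|s_k\|$. This residual therefore has norm at most $2\xi_k\|s_k\|$.

Adding a suitable multiple of a reflection to $H_k$ gives a symmetric matrix $G_k$ with
$$G_ks_k=\nabla f(x_{k+1})-\nabla f(x_k),\qquad\|G_k-H_k\|\le2\xi_k.$$
For small $\kappa$, the matrices $G_k$, $H_k$ and $H_{k+1}$ are at least $\frac12I$. Lemma 3.3 and the triangle inequality yield
$$d_T(B_{k+1}^f,H_{k+1})\le d_T(B_k^f,H_k)+10\xi_k.$$
The same inequality holds at all earlier iterations, and $\sum_j\omega_j\le\frac12$. Hence $d_T(B_{k+1}^f,I)\le4\delta+O(\kappa)$. Choosing first $\delta$ and then $\kappa$ small enough closes the induction. ∎

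Taking $r=1$ and $C=\mathbb T^1$ gives a circle of accumulation points in $\mathbb R^3$. Moreover, every compact subset of $\mathbb R^r$ embeds in $\mathbb T^r$. Together with Lemma 3.4, this determines, up to homeomorphism, all sets of accumulation points of descent sequences.

**Remark 4** (Two objectives). Both constructions also work with $m=2$ and $p=2d+3$. Replace (2) by
$$f^0=(\phi,\phi),\qquad f^{(\sigma,j)}=\Big(\phi+\tfrac j{d+1}\sigma t\ell,\ \ q_{v_j}^\sigma+jN\Big),\qquad j\in[d+1].$$
Take $N$ so large that, for $|t|\le1$ and $\|y\|\le2$, the second entries exceed $\phi$ and increase with $j$. If $y\in Y$ and $\sigma t<0$, the first entries are below $\phi$ and decrease with $j$. The minimal values are then those of $f^0$ and of all $f^{(\sigma,j)}$. At $t=0$, only $f^0$ is minimal.

Up to constants, the selected components are the previous ones together with convex combinations of $\phi$ and $\phi+\sigma t\ell$. All the proofs apply unchanged.

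## 7. Conclusion

We have studied the accumulation points of the quasi-Newton method of [10], and of general descent sequences, for strongly convex set optimization problems. The results are as follows.

1. Descent sequences converge when $n\le2$, $p\le2$ or $m=1$ (Theorem 4.1). Algorithm 1 can fail to converge when $n=p=3$, and when $n=3$ and $m=2$ (Theorem 6.2 and Remark 4).
2. For quadratic data, proportional Hessians guarantee convergence, but Hessians arbitrarily close to the identity do not (Theorems 4.1 and 6.1).
3. Up to homeomorphism, the sets of accumulation points of descent sequences are exactly the nonempty compact connected subsets of Euclidean spaces. Algorithm 1 realizes each of them (Lemma 3.4 and Theorem 6.2).

Better Hessian approximations do not remove this behaviour, since it occurs with exact Hessians. Lemma 5.2 traces it to the requirement that each selected map decrease individually, even when its value is only barely minimal.

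Two questions remain open. We do not know whether nonconvergence can occur with quadratic data in $\mathbb R^3$. Also, our examples allow perturbations of the initial point and matrices, but the maps themselves are specially chosen. We do not know whether nonconvergence can persist under all small perturbations of the maps.
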